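\documentclass[a4paper,12pt,reqno]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=31.4mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{P}}

\begin{document}

\title{When Market Share Indicates Quality Among Many Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ban and Linial showed that, under a symmetric prior, a lead in market share is evidence of better quality if customers respond monotonically to their experience and herd on sales figures. Where customers compare the sales of rival products their theorem covers two products only, and they asked what happens with more. We show that with three or more products the inference is valid for every population of such customers if and only if no sales chart, first-round charts aside, can influence a later chart. Under this condition customers may respond to rankings, products need not be anonymous, and the conclusion strengthens to stochastic dominance. A chart updated in every round violates the condition, and with suitable customers it makes the order of market shares, with high probability, the exact reverse of the order of qualities. For such a chart we recover the inference when customers buy only from a common, non-expanding list of best sellers and, while it has three or more entries, make no other comparison.
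\end{abstract}

\maketitle

\section{Introduction}

A reader who picks a book from the top of the best-seller list trusts that its position says something about the book. Her purchase is then counted in next week's list, which guides the next reader. We ask when her trust is justified. With two books on sale, the recycling of one list into the next does no harm. With three it can turn the evidence upside down, although every reader prefers good experiences to bad ones and popular books to unpopular ones.

Our starting point is the work of Ban and Linial \cite{BL}. In their model the {\em quality} $q_i$ of product $i$ is the probability that it satisfies a customer, and its {\em market share} $\omega_i$ is the number of units consumed. Customers need be neither alike nor optimal. They are assumed to be {\em monotone}: replacing a bad experience by a good one never makes them less willing to consume. For two products that customers treat alike, and a symmetric prior, the main result of \cite{BL} (Theorem 5 there) is
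\begin{equation}\label{BLineq}
\p[q_1\ge q_2\mid \omega_1>\omega_2]\ \ge\ \p[q_2\ge q_1\mid \omega_1>\omega_2].
\end{equation}
It is proved in two cases. Under {\em weak herding}, willingness to consume a product is non-decreasing in its own share and ignores the other shares, and the number of products is arbitrary. Under {\em competitive weak herding} it may also decrease with the shares of rivals, as when customers follow a ranking, but there must be only two products. Ban and Linial asked whether the second case extends to three or more products and, if it does not, whether some other form of response to rankings supports \eqref{BLineq} for any number of products. We answer the first question negatively and the second affirmatively. We know of no earlier answer to either.

That an inferior product can stay ahead has long been known, see Smallwood and Conlisk \cite{SC} and Bikhchandani et al.\ \cite{BHW}. Later work has paid much attention to rankings. Salganik et al.\ \cite{SDW} found experimentally that they make success less predictable. Van Hentenryck et al.\ \cite{VH} studied markets in which products are displayed by estimated quality, and Ciampaglia et al.\ \cite{CNMF} the effect of popularity bias on the agreement between popularity and quality. Analytis et al.\ \cite{AGS} characterized the rankings on which a rank-driven random walk can settle. These works concern more specific dynamics, and an occasional victory of the worse product is consistent with \eqref{BLineq}. Nearer to our negative results is an example in \cite{DN}, in which unanimous purchases by Bayesian customers who observe one another on a network are evidence of low quality. Our customers, in contrast, are all required to regard a product's sales as good news about it.

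\subsection{Strategy Dependence on Rivals' Sales}

We distinguish two kinds of sales reports. A {\em counter} tells a customer the sales of the product she is considering. A {\em chart} tells her the sales of its rivals too. A report may count any segments of the population, and be shown to any segments at any later times. One report {\em feeds} another if purchases made in response to the first can affect the second, directly or through further reports.

Our main result, Theorem \ref{main}, is that monotone herding customers obey \eqref{BLineq}, for any number of products, provided that no chart feeds another chart. Charts of the first round carry no information on quality and are exempt. Customers may, for example, herd on running sales totals while following a weekly ranking compiled from a panel that is kept apart from the rankings and their readers. Theorem \ref{converse} shows that the condition cannot be weakened. With three or more products, {\em every} system of reports that violates it has a population of monotone herding customers for which \eqref{BLineq} is strictly reversed.

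The mechanism is that a rival's rival is an ally. A success of product 1 hurts product 3 on one chart, and the weakness of product 3 helps product 2 on the next. Following signs along paths in this way is standard in monotone systems \cite{Sontag} and in qualitative probabilistic networks \cite{Wellman}. A path of the wrong sign does not by itself refute \eqref{BLineq}, however. In a market that treats all products alike, product 1 also gains from the weakness of product 3, besides gaining directly. The converse has to overcome both gains.

\subsection{Strategy Dependence on a Live Ranking}

Competitive weak herding corresponds to a {\em live chart}, which counts everybody and is updated in every round. Here our results imply that \eqref{BLineq} holds for all populations exactly when there are two products or at most three rounds. The failure can be extreme. For any three or more products and any positive lower bound on the gaps between their qualities, there is a market which ranks them from worst to best with probability as close to 1 as we wish (Theorem \ref{reversal}).

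A live chart therefore calls for some further restriction on customers, and we give two. In the first, customers buy only from a common list of current best sellers, whose length does not grow, and make no other comparison until two products remain. The order of two products then indicates quality, with ties broken by a fixed rule (Theorem \ref{shortlist}). In the second, products start level and are treated alike, and customers respond to per capita sales in a Lipschitz manner. Over a fixed number of rounds, a lead proportional to the number of customers is then exponentially unlikely to belong to the worse product (Theorem \ref{large}).

\subsection{Differentiation and Elitism}

Theorem \ref{main} improves on \cite{BL} even for two products. It does not assume that customers treat products alike, so they may have brand loyalties or respond to fixed price differences. It applies to any margin of leadership and to past as well as current shares. It also shows that the posterior quality of the leading product stochastically dominates that of the trailing one. Finally, Ban and Linial expected their result to survive the presence of {\em elitists}, who avoid popular products, if these are outweighed by herders. Corollary \ref{pools} proves a version of this for elitists and offsetting herders who ignore their own histories.

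\subsection{Organization of this paper}

Section \ref{model} sets up the model with counters and charts. Section \ref{sufficient} proves the main theorem, and Section \ref{necessary} its converse. We then turn to the live chart, with definitions in Section \ref{livemodel} and results in Section \ref{live}. Section \ref{discussion} contains a small counterexample and the questions that remain.

\section{Basic Model, with Counters and Charts}
\label{model}

We keep the histories and the terminology of \cite{BL}. There are $m\ge2$ products with qualities $q=(q_1,\dots,q_m)\in[0,1]^m$, $n$ customers, and rounds $1,\dots,t$. In each round each customer decides separately for each product whether to consume it. Consuming product $i$ has outcome $S$ (satisfaction) with probability $q_i$, and $F$ otherwise. Not consuming is recorded as $N$. Given the past, the events of different customer-product pairs in a round are independent.

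The {\em history} of customer $j$ with product $i$ after round $s$ is a word $Z_{ij}^s\in\{S,F,N\}^s$. Deleting the $N$'s from a history $Z$ leaves its {\em digest} $dig(Z)$, whose length is its {\em consumption} $con(Z)$. We write $Z'\succeq Z$ if the two histories have equal length and equal consumption, and $dig(Z')$ has an $S$ wherever $dig(Z)$ has one. Put $c_{ij}(s):=con(Z_{ij}^s)$. The market shares are
\begin{equation}
\Omega_i(s):=A_i+\sum_{j=1}^n c_{ij}(s),\qquad \omega_i:=\Omega_i(t),
\end{equation}
where $A$ is a fixed vector of initial shares.

An {\em information structure} consists of a finite set of {\em segments} and a finite set of {\em reports}, each designated either a counter or a chart. A report $\rho$ has:
\begin{itemize}
\item a {\em date} $d(\rho)\in\{1,\dots,t-1\}$;
\item a {\em sample}, which is a nonempty set of segments;
\item an {\em audience}, which is a nonempty set of pairs $(g,s)$, where $g$ is a segment and $d(\rho)<s\le t$.
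\end{itemize}
Every customer belongs to one segment. The {\em figure} $\rho_i$ of product $i$ is the sum of $c_{ij}(d(\rho))$ over the customers $j$ in the sample. If $(g,s)$ is in the audience, the customers of segment $g$ receive $\rho$ in round $s$. When deciding on product $i$ they may use $\rho_i$ if $\rho$ is a counter, and all of $\rho_1,\dots,\rho_m$ if it is a chart. A report that is remembered is simply received again.

The {\em partiality strategy} $\sigma_{ij}(Z,I)$ is the probability that customer $j$ consumes product $i$, given her history $Z$ with it and the list $I$ of figures available to her. It may depend on the round, through the length of $Z$. A customer is {\em monotone} if
\begin{equation}
\sigma_{ij}(Z',I)\ge\sigma_{ij}(Z,I)\quad\text{for all $i$, $I$ and $Z'\succeq Z$.}
\end{equation}
She is {\em herding} if each $\sigma_{ij}$ is non-decreasing in every figure of product $i$ and non-increasing in every figure of another product. A customer who ignores all reports is herding.

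A {\em market} on an information structure is a choice of $A$, of finitely many customers in each segment, and of their strategies. It is {\em anonymous} if the strategies are unchanged by every relabeling of the products. We write $\p_q$ for probabilities given the qualities, and $\p$ when $q$ is drawn from a prior. For a vector $v$, let $\tilde v$ be $v$ with its first two coordinates exchanged. A prior is {\em symmetric} if $q$ and $\tilde q$ have the same distribution.

Write $\tau\to\rho$ if the audience of $\tau$ contains a pair $(g,s)$ with $g$ in the sample of $\rho$ and $s\le d(\rho)$. Dates strictly increase along arrows. We say that $\tau$ {\em feeds} $\rho$ if a path of one or more arrows leads from $\tau$ to $\rho$. The structure has {\em chart feedback} if some chart of date at least 2 feeds another chart. The following structures have none:
\begin{enumerate}
\item All reports are counters. This includes the weak herding model of \cite{BL}.
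\item There are arbitrary counters, and all charts have the same date. An example is a ranking of total sales that is published once and consulted ever after.
\item One segment is a panel, which receives only counters of its own sales. Charts may be issued in every round, but count only the panel. The other segments receive arbitrary charts and counters.
\end{enumerate}
In the last two cases each reader of a chart may respond in her own way to a product's rank, to its fraction of total sales, or to its distance from the leader.

\section{The Main Theorem Without Chart Feedback}
\label{sufficient}

We compare markets with different qualities by running them on the same random numbers. This is in substance the coupling of \cite{BL}, credited there to a referee. We write it with a table of outcomes drawn in advance, as is customary for bandit problems (see, e.g., \cite{SRR}).

Let $U_{ij}(s)$ and $V_{ij}(\ell)$, for $1\le s,\ell\le t$, be independent and uniform on $[0,1)$. Customer $j$ consumes product $i$ in round $s$ if $U_{ij}(s)$ is less than the probability her strategy prescribes. Her $\ell$-th consumption of it, whenever that occurs, has outcome $S$ if $V_{ij}(\ell)<q_i$. Each variable is read at most once, and which one is read next depends only on those already read. The resulting process therefore has the correct distribution.

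\begin{lemma}\label{step}
Let two histories $Z,Z'$ be generated from the same numbers $U(\cdot),V(\cdot)$, with qualities $a\le a'$ respectively. Suppose that their consumption probabilities in round $s$ are given by functions $p,p'$ of the history, such that $p'(Y')\ge p(Y)$ whenever $Y'\succeq Y$. If $con(Z'^{s-1})\ge con(Z^{s-1})$, then $con(Z'^{s})\ge con(Z^{s})$.
\end{lemma}

\begin{proof}
Consumption grows by at most one per round, so a strict inequality cannot be reversed in round $s$. If the consumptions are equal, both digests come from the same initial part of $V$, and $a'\ge a$ gives $Z'^{s-1}\succeq Z^{s-1}$. Hence $U(s)<p(Z^{s-1})$ implies $U(s)<p'(Z'^{s-1})$.
\qed
\end{proof}

Call an event {\em favorable} (to product 1 against product 2) if it is a condition on the sequences $(\Omega_1(s))_{s\le t}$ and $(\Omega_2(s))_{s\le t}$ that stays true when terms of the first are raised and terms of the second are lowered. Examples are $\omega_1>\omega_2$, $\omega_1>\omega_2+100$, and ``product 1 led product 2 in most rounds''.

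\begin{theorem}\label{monotone}
Let all customers be monotone and herding. Assume that $m=2$ or that there is no chart feedback. Then for every favorable event $E$, $\p_q[E]$ is non-decreasing in $q_1$ and non-increasing in $q_2$.
\end{theorem}

\begin{proof}
Let $q'$ be obtained from $q$ by raising $q_1$. Run both markets on the same random numbers, and mark the quantities of the second run by primes. We first show:
\begin{equation}\label{third}
\text{if $m\ge3$, then $\rho'_k=\rho_k$ for every chart $\rho$ and every $k\ne1$.}
\end{equation}
Call a report {\em clean} if no chart of date at least 2 feeds it. By assumption all charts are clean. We prove $\rho'_k=\rho_k$ for all clean reports, by induction on the date.

Let $\rho$ be clean, let $j$ be a customer in its sample, and let $\tau$ be a report that she receives in some round $s\le d(\rho)$. Then $\tau\to\rho$. So $\tau$ is clean, has an earlier date, and is either a counter or a chart of date 1. If it is a counter, her decision on product $k$ uses only $\tau_k$, and $\tau'_k=\tau_k$ by induction. If it has date 1, all of its figures agree in the two runs, because first-round decisions precede all outcomes. Thus, through round $d(\rho)$, she decides on product $k$ using the same figures in both runs. As $q'_k=q_k$, her two histories with it coincide through that round. Summing over the sample gives $\rho'_k=\rho_k$, and \eqref{third} follows.

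Next we show by induction on $s$ that for every customer $j$,
\begin{equation}\label{order}
c'_{1j}(s)\ge c_{1j}(s),\qquad c'_{kj}(s)\le c_{kj}(s)\quad(k\ne1).
\end{equation}
This is trivial for $s=0$. If it holds before round $s$, every report received in round $s$ satisfies $\rho'_1\ge\rho_1$ and $\rho'_k\le\rho_k$ for $k\neq1$. By herding and monotonicity, Lemma \ref{step} applies to product 1 and gives the first inequality.

Consider a decision on product $k\ne1$. In the second run its own figures are no higher and those of product 1 are no lower. Figures of a product other than 1 and $k$ exist only if $m\ge3$. They enter only through charts, so by \eqref{third} they are unchanged. Lemma \ref{step}, with the two runs exchanged, gives the second inequality.

Summing \eqref{order} over customers, $\Omega'_1(s)\ge\Omega_1(s)$ and $\Omega'_2(s)\le\Omega_2(s)$ for all $s$. So if $E$ occurs in the first run, it occurs in the second. The claim on $q_2$ follows by exchanging the two products, since the complement of $E$ is favorable to product 2 against product 1.
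\qed
\end{proof}

Bayes' rule turns this into our main result.

\begin{theorem}\label{main}
Let all customers be monotone and herding. Assume that $m=2$ or that there is no chart feedback. Let the prior be symmetric, and let $E$ be a favorable event of positive probability. Then for every Borel set $G\subseteq\{q:q_1>q_2\}$,
\begin{equation}\label{posterior}
\p[q\in G\mid E]\ \ge\ \p[\tilde q\in G\mid E].
\end{equation}
In particular:
\begin{enumerate}
\item $\p[q_1\ge q_2\mid E]\ge\p[q_2\ge q_1\mid E]$.
\item $\p[q_1>x\mid E]\ge\p[q_2>x\mid E]$ for every $x$.
\item Given $E$, product 1 is at least as likely as product 2 to be strictly the best of all $m$ products.
\end{enumerate}
\end{theorem}

\begin{proof}
For $q\in G$, passing from $\tilde q$ to $q$ raises the first quality and lowers the second. By Theorem \ref{monotone}, $\p_q[E]\ge\p_{\tilde q}[E]$. If $\mu$ is the prior, then
\begin{equation}\label{bayes}
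\p[q\in G,\ E]=\int_G\p_q[E]\,d\mu(q)\ \ge\ \int_G\p_{\tilde q}[E]\,d\mu(q)=\p[\tilde q\in G,\ E],
\end{equation}
where the last equality uses the symmetry of $\mu$. Dividing by $\p[E]$ gives \eqref{posterior}.

For the first consequence take $G=\{q_1>q_2\}$ and add $\p[q_1=q_2\mid E]$ to both sides. For the second take $G=\{q_1>x\ge q_2\}$ and add $\p[q_1>x,\ q_2>x\mid E]$. For the third take $G=\{q_1>\max_{k\ne1}q_k\}$.
\qed
\end{proof}

By averaging \eqref{bayes}, the theorem also holds for random initial shares that are independent of the qualities. With $E=\{\omega_1>\omega_2\}$ it gives \eqref{BLineq} in both of the cases treated in \cite{BL}.

The herding assumption need not hold customer by customer. A {\em pool} is a set of customers in one segment whose strategies depend on the round and the figures alone. It is {\em herding on balance} if, for each product $i$ and each round, the number of its members who consume $i$ is stochastically non-decreasing in the figures of $i$ and stochastically non-increasing in the other figures. For example, take elitists who consume a product with probability $p$ if it does not head a chart, and otherwise avoid it. They form such a pool together with at least as many followers who consume it with probability at least $p$ if it does head the chart, and otherwise avoid it.

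\begin{corollary}\label{pools}
Theorems \ref{monotone} and \ref{main} remain true if some customers form disjoint pools that are herding on balance, and only the remaining customers are required to be monotone and herding.
\end{corollary}

\begin{proof}
A pool affects figures and shares only through its total consumption. For each product and round, generate this total by applying its quantile function to a new uniform variable common to both runs. Equal figures then give equal totals, which is what the proof of \eqref{third} needs. Higher own figures and lower rival figures give a total at least as large, which replaces Lemma \ref{step} in the proof of \eqref{order} when the pool is treated as one unit.
\qed
\end{proof}

\section{The Converse When There Is Chart Feedback}
\label{necessary}

All our counterexamples use the following experiment. A customer, the {\em scout}, tries each product with probability $1/2$. If satisfied, she consumes it once more with probability $1/4$. Her consumptions $x_1,\dots,x_m$ are independent, with
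\begin{equation}\label{xlaw}
\p_q[x_i=0]=\frac12,\qquad \p_q[x_i=1]=\beta_i:=\frac12-\frac{q_i}8,\qquad \p_q[x_i=2]=\gamma_i:=\frac{q_i}8.
\end{equation}
Let $y_i=1$ if $x_i=\max_k x_k$, and $y_i=0$ otherwise. Call product $i$ {\em isolated} if it is the only product with $y_i=0$, and let $\pi_i$ be the probability of this. At most one product is isolated.

A product is most often isolated because it was not tried and all its rivals were tried exactly once. Bad rivals make this more likely, and the best product has the worst rivals.

\begin{lemma}\label{isolated}
Let $m\ge3$ and $\kappa:=8^{1-m}/2$. If $q_i\ge q_k$, then $\pi_i-\pi_k\ge\kappa\,(q_i-q_k)$.
\end{lemma}

\begin{proof}
Product $i$ is isolated exactly when all its rivals share one value larger than $x_i$. Therefore
\begin{equation}\label{pi}
\pi_i=\frac12\prod_{l\ne i}\beta_l+(1-\gamma_i)\prod_{l\ne i}\gamma_l .
\end{equation}
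Since $\beta_k-\beta_i=\gamma_i-\gamma_k$, for $i\neq k$ we get
\begin{equation*}
\pi_i-\pi_k=\frac{q_i-q_k}{8}\Bigl(\frac12\prod_{l\ne i,k}\beta_l-\prod_{l\ne i,k}\gamma_l\Bigr).
\end{equation*}
As $\beta_l\ge3/8$ and $\gamma_l\le1/8$, the last factor is at least $8^{2-m}(3^{m-2}/2-1)\ge8^{2-m}/2$.
\qed
\end{proof}

One chart suffices to compute $y$ from $x$, and a second suffices to find the isolated product and penalize it.

\begin{theorem}\label{converse}
Let $m\ge3$. Every information structure with chart feedback has an anonymous market with $A=0$ and monotone herding customers, in which
\begin{equation}\label{wrong}
\p_q[\omega_1>\omega_2]<\p_q[\omega_2>\omega_1]\quad\text{whenever } q_1>q_2 .
\end{equation}
In this market, every symmetric prior with $\p[q_1\ne q_2]>0$ gives
\begin{equation}\label{wrongposterior}
\p[q_1\ge q_2\mid\omega_1>\omega_2]<\p[q_2\ge q_1\mid\omega_1>\omega_2].
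\end{equation}
\end{theorem}

\begin{proof}
Take a path $\rho^0\to\rho^1\to\dots\to\rho^\ell$, where $\ell\ge1$, both ends are charts, and $d(\rho^0)\ge2$. For $1\le r\le\ell$ choose $(g_r,s_r)$ in the audience of $\rho^{r-1}$, with $g_r$ in the sample of $\rho^r$ and $s_r\le d(\rho^r)$. Choose any $(g_{\ell+1},s_{\ell+1})$ in the audience of $\rho^\ell$.

Place a scout, acting in rounds 1 and 2, in the sample of $\rho^0$. For $1\le r\le\ell+1$, place in segment $g_r$ a group of new customers who act only in round $s_r$, as follows.
\begin{itemize}
\item Group 1 has 5 members. They consume product $i$ if and only if no rival has a larger figure in $\rho^0$.
\item For $2\le r\le\ell$, group $r$ has $5^r$ members. They consume product $i$ if and only if $\rho^{r-1}_i\ge5^{r-1}$.
\item Group $\ell+1$ has $H$ members. They avoid product $i$ if $\rho^\ell_k-\rho^\ell_i>5^\ell/2$ for all $k\ne i$. Otherwise each consumes it with probability $1/2$.
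\end{itemize}
Nobody else consumes anything. The market is anonymous, and its customers are monotone and herding.

No group has acted by the date of $\rho^0$, so $\rho^0_i=x_i$, and group 1 consumes product $i$ exactly when $y_i=1$. For $1\le r\le\ell$, the report $\rho^r$ counts the purchases of group $r$ and precedes those of all later groups. The scout and the earlier groups contribute at most $2+\sum_{u=1}^{r-1}5^u<5^r/2$ to each of its figures. By induction on $r$,
\begin{equation*}
5^ry_i\ \le\ \rho^r_i\ <\ 5^ry_i+5^r/2 .
\end{equation*}
Hence the last group avoids a product exactly when it is isolated.

Let $D_H(x):=\p_q[\omega_1>\omega_2\mid x]-\p_q[\omega_2>\omega_1\mid x]$. It is determined by $x$ and the coin tosses of the last group, so it is defined for all $x\in\{0,1,2\}^m$ and does not depend on $q$. Given $x$, each share is a number independent of $H$ plus, if the product is not isolated, an independent $\mathrm{Bin}(H,1/2)$ variable. By the central limit theorem, as $H\to\infty$, $D_H(x)$ tends to
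\begin{equation*}
D(x):=\mathbf 1[\text{product 2 is isolated}]-\mathbf 1[\text{product 1 is isolated}].
\end{equation*}
Thus $\varepsilon_H:=\max_x|D_H(x)-D(x)|\to0$.

Both $D_H$ and $D$ change sign when $x$ is replaced by $\tilde x$, and $\p_q[\tilde x]=\p_{\tilde q}[x]$. By \eqref{xlaw} and independence, $\sum_x|\p_q[x]-\p_{\tilde q}[x]|\le|q_1-q_2|/2$. For $q_1>q_2$, Lemma \ref{isolated} now gives
\begin{align*}
\sum_x\p_q[x]D_H(x)&=\pi_2-\pi_1+\frac12\sum_x\bigl(\p_q[x]-\p_{\tilde q}[x]\bigr)\bigl(D_H(x)-D(x)\bigr)\\
&\le\Bigl(-\kappa+\frac{\varepsilon_H}4\Bigr)(q_1-q_2).
\end{align*}
Any $H$ with $\varepsilon_H<4\kappa$ yields \eqref{wrong}.

By anonymity, \eqref{wrong} says that $\p_q[\omega_1>\omega_2]<\p_{\tilde q}[\omega_1>\omega_2]$ on $G=\{q_1>q_2\}$. This set has positive prior probability. So $\p[\omega_1>\omega_2]>0$ and the inequality in \eqref{bayes} is strictly reversed, which gives \eqref{wrongposterior}.
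\qed
\end{proof}

\section{Model with a Live Chart}
\label{livemodel}

The {\em live chart} is the structure with one segment and, for each $s<t$, a chart of date $s$ received in round $s+1$. Strategies in round $s$ can then be written $\sigma_{ij}(Z,\Omega(s-1))$, where $\Omega(s-1)$ is the vector of market shares. Herding on this structure is exactly the competitive weak herding of \cite{BL}. We single out two kinds of markets on it.

For the first, rank products by market share, breaking ties by a fixed order. Fix integers $m\ge K_1\ge\dots\ge K_t\ge1$, and let the {\em list} $\Lambda_s$ consist of the $K_s$ highest ranked products after round $s-1$. In a {\em shortlist market} nobody consumes a product outside $\Lambda_s$ in round $s$. Each customer's strategy for a listed product is monotone, and non-decreasing in that product's share. It makes no further use of the other shares, except that when $K_s=2$ it may be non-increasing in the share of the other listed product. A retailer who periodically drops the slowest sellers creates such a market. Weak herding is covered by $K_s\equiv m$, and competitive weak herding with two products by $K_s\equiv m=2$.

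For the second, call a market {\em $L$-smooth} if its strategies are defined for all real share vectors $v,v'$ and satisfy
\begin{equation}\label{lipschitz}
|\sigma_{ij}(Z,v)-\sigma_{ij}(Z,v')|\le \frac Ln\,\|v-v'\|_\infty .
\end{equation}
For such a market monotonicity, herding and anonymity refer to all real share vectors.

\section{Theorems with a Live Chart}
\label{live}

The first question of Ban and Linial is already settled by the preceding sections.

\begin{corollary}\label{four}
Fix $m$ and $t$. Inequality \eqref{BLineq} holds for all symmetric priors and all markets of monotone, competitively weakly herding customers with $\p[\omega_1>\omega_2]>0$ if and only if $m=2$ or $t\le3$. The same is true if only anonymous markets with $A=0$ are considered.
\end{corollary}

\begin{proof}
The charts have dates $1,\dots,t-1$, and each feeds all later ones. So there is chart feedback exactly when $t\ge4$. Apply Theorems \ref{main} and \ref{converse}.
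\qed
\end{proof}

Given more rounds, the whole ranking can be reversed. We use Hoeffding's inequality \cite{Hoeffding}: a sum of $R$ independent variables, each confined to an interval of length $b$, exceeds its mean by at least $u>0$ with probability at most $\exp(-2u^2/(Rb^2))$, and likewise for falling short of it.

\begin{theorem}\label{reversal}
For every $m\ge3$ and $\delta,\varepsilon>0$ there are a number of rounds $t$ and an anonymous market with $A=0$, whose customers are monotone and competitively weakly herding, with the following property. Whenever all qualities differ pairwise by at least $\delta$,
\begin{equation}
\p_q\bigl[\,\omega_i<\omega_k\text{ for all $i,k$ with }q_i>q_k\,\bigr]\ge1-\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
We repeat the scout's experiment $R$ times, and after each repetition erase all its effects on the differences between shares except the penalty. Let $M:=2R-1$. Time is divided into $R$ blocks of $4M+1$ rounds. Each block has its own scout, $M$ {\em followers} and one {\em judge}, who consume nothing except as specified below. Rounds are numbered within the block, and the rules apply to each product separately.
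\begin{itemize}
\item The scout consumes with probability $1/2$ in round 1. In rounds $2,\dots,M$ she consumes if her consumption is positive. In round $M+1$ she consumes with probability $1/4$ if her digest begins with $S$. In rounds $M+2,\dots,2M$ she consumes if her consumption exceeds $M$. In rounds $2M+1,\dots,4M$ she consumes if her consumption is less than $2M$.
\item A follower consumes in round $2M+1$ if no rival leads the product by $R$ or more. In round $4M+1$ she consumes if she has not yet done so.
\item The judge consumes in round $4M+1$, unless every rival leads the product by $R$ or more.
\end{itemize}
The rules are anonymous and herding. They are also monotone: comparable histories have equal consumption, and the only rule that looks at an outcome prefers $S$.

Suppose that the shares differ pairwise by at most $R-1$ when a block begins. Its first $2M$ rounds add $Mx_i$ to the share of product $i$, where $x$ has distribution \eqref{xlaw} and is independent of the other blocks. Since $M-(R-1)=R$, product $k$ now leads product $i$ by $R$ or more exactly when $x_k>x_i$. So in round $2M+1$ the followers consume product $i$ exactly when $y_i=1$.

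After round $4M$ the block has added $2M+My_i$ to the share of product $i$. By the same reasoning, the judge rejects product $i$ exactly when $y_k>y_i$ for all $k\ne i$, that is, when it is isolated. In the last round the followers add $M(1-y_i)$. In all, the block adds
\begin{equation*}
3M+1-\mathbf 1[\text{product $i$ is isolated}].
\end{equation*}
A block thus changes each difference between shares by at most 1. By induction, our supposition holds for all $R$ blocks.

If $q_i\ge q_k+\delta$, then $\omega_k-\omega_i$ is a sum of $R$ independent variables in $[-1,1]$, each with mean $\pi_i-\pi_k\ge\kappa\delta$ by Lemma \ref{isolated}. Hence $\p_q[\omega_k\le\omega_i]\le\exp(-R\kappa^2\delta^2/2)$. Apply this to the $m-1$ pairs that are adjacent in the order of quality, and choose $R$ so that $(m-1)\exp(-R\kappa^2\delta^2/2)\le\varepsilon$.
\qed
\end{proof}

We turn to the positive results. The first holds for any numbers of products, customers and rounds.

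\begin{theorem}\label{shortlist}
In a shortlist market, let $B$ be the event that product 1 is ranked above product 2 after round $t$. Then $\p_q[B]$ is non-decreasing in $q_1$ and non-increasing in $q_2$. If the prior is symmetric and $\p[B]>0$, all conclusions of Theorem \ref{main} hold with $B$ in place of $E$.
\end{theorem}

The event $B$ is $\{\omega_1>\omega_2\}$ if ties are broken in favor of product 2, and $\{\omega_1\ge\omega_2\}$ otherwise.

\begin{proof}
Shares never decrease, and those of unlisted products do not change. Hence $\Lambda_{s+1}\subseteq\Lambda_s$, and a product outside $\Lambda_s$ stays below every product of $\Lambda_s$ for good.

Raise $q_1$, and couple the two runs as in Theorem \ref{monotone}. Suppose that their lists agree in rounds $1,\dots,s$. We claim:
\begin{enumerate}
\item[(a)] If product 1 has not been on a list of length two by round $s$, all other products have identical histories in the two runs through round $s$.
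\item[(b)] The inequalities \eqref{order} hold through round $s$.
\end{enumerate}
In case (a), no decision on another product uses the share of product 1 once the lists are given, so the claim follows round by round.

For (b), use induction on the round. Unlisted products do not change. A decision on product 1 uses its own share, which is no lower in the second run, and possibly a rival's share, which is no higher. So Lemma \ref{step} applies. It applies with the runs exchanged to any decision on $k\ne1$ that uses only the shares of $k$ and 1. The remaining case is a list of length two without product 1. As the lists are nested, product 1 has then never been on a list of length two, and (a) applies.

Assume that $B$ occurs in the first run. If the lists always agree, (b) shows that it occurs in the second. Otherwise let $s\ge2$ be the first round with $\Lambda'_s\ne\Lambda_s$, and take any $k\in\Lambda'_s\setminus\Lambda_s$ and $l\in\Lambda_s\setminus\Lambda'_s$. Both belong to $\Lambda_{s-1}$. After round $s-1$, product $k$ is below $l$ in the first run and above it in the second. By (b), $l\ne1$. If also $k\ne1$, then all earlier lists contain two products other than 1, and (a) contradicts the change of order. Therefore $\Lambda'_s\setminus\Lambda_s=\{1\}$.

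Since $1\notin\Lambda_s$ and $B$ occurs in the first run, $2\notin\Lambda_s$. Hence $2\notin\Lambda'_s$ as well. By (b),
\begin{equation*}
\omega'_1\ge\Omega'_1(s-1)\ge\Omega_1(s-1)=\omega_1,\qquad
\omega'_2=\Omega'_2(s-1)\le\Omega_2(s-1)=\omega_2 .
\end{equation*}
So $B$ occurs in the second run, and $\p_q[B]$ is non-decreasing in $q_1$.

The complement of $B$ is the event that product 2 is ranked above product 1, so the same argument gives the claim on $q_2$. These two properties are all that the proof of Theorem \ref{main} uses.
\qed
\end{proof}

In the second positive result all products may stay on sale, and customers may compare any of them in every round.

\begin{theorem}\label{large}
For every $L$ and $t$ there is a constant $C>0$ with the following property. In every anonymous $L$-smooth market with $A=0$ and $n$ monotone, competitively weakly herding customers, for every $\varepsilon>0$,
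\begin{equation}\label{tail}
\p_q[\omega_1-\omega_2>\varepsilon n]\le3mt\,e^{-\varepsilon^2n/C}\quad\text{whenever }q_1\le q_2 .
\end{equation}
Consequently, under any prior for which $E=\{\omega_1-\omega_2>\varepsilon n\}$ has positive probability,
\begin{equation*}
\p[q_1>q_2\mid E]\ge1-\frac{3mt\,e^{-\varepsilon^2n/C}}{\p[E]} .
\end{equation*}
\end{theorem}

\begin{proof}
We compare the market with a reference market of independent customers, the usual device in propagation of chaos \cite{Sznitman}. Fix $q$ with $q_1\le q_2$. The reference market, marked by bars, uses the same random numbers and strategies. But in round $s+1$ its customers are shown, instead of the actual shares, the deterministic vector $w(s)$ defined recursively by
\begin{equation*}
w_i(s):=\sum_{j=1}^n\E\,\bar c_{ij}(s).
\end{equation*}

We first show by induction that $w_1(s)\le w_2(s)$. If this holds for all $r<s$, then anonymity, herding and monotonicity give, for such $r$ and all $Z'\succeq Z$,
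\begin{equation*}
\sigma_{1j}(Z,w(r))=\sigma_{2j}(Z,\tilde w(r))\le\sigma_{2j}(Z,w(r))\le\sigma_{2j}(Z',w(r)).
\end{equation*}
Generate copies of customer $j$'s reference histories with products 1 and 2 from common random numbers. Lemma \ref{step} shows that $\E\,\bar c_{1j}(s)\le\E\,\bar c_{2j}(s)$, which completes the induction.

Next we bound the distance between the two markets. Put
\begin{equation*}
a_0:=0,\qquad a_s:=t+t\sum_{r=0}^{s-1}(2La_r+1),\qquad \eta:=\frac{\varepsilon}{2a_t}.
\end{equation*}
Call the pair $(i,j)$ {\em critical} in round $s$ if $U_{ij}(s)$ is within $La_{s-1}\eta$ of $\sigma_{ij}(\bar Z_{ij}^{s-1},w(s-1))$. This has probability at most $2La_{s-1}\eta$, independently for different $j$. By Hoeffding's inequality, outside an event of probability at most $3mt\,e^{-2\eta^2n}$, the following hold for all $i$ and all $1\le s\le t$:
\begin{itemize}
\item at most $(2La_{s-1}+1)\eta n$ pairs $(i,j)$ are critical in round $s$;
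\item $|\sum_j\bar c_{ij}(s)-w_i(s)|\le t\eta n$.
\end{itemize}

When they hold, we claim that $\|\Omega(s)-w(s)\|_\infty\le a_s\eta n$ for all $s$. This is true for $s=0$. Suppose that it is true before round $s$. By \eqref{lipschitz}, a pair that is not critical in any of the rounds $1,\dots,s$ makes the same decisions, with the same outcomes, in both markets. For any other pair the two consumptions differ by at most $t$. Hence
\begin{equation*}
|\Omega_i(s)-w_i(s)|\le t\eta n+t\sum_{r=0}^{s-1}(2La_r+1)\eta n=a_s\eta n,
\end{equation*}
as claimed.

Together with $w_1(t)\le w_2(t)$, this gives $\omega_1-\omega_2\le2a_t\eta n=\varepsilon n$. So \eqref{tail} holds with $C=2a_t^2$. Integrating it over $\{q_1\le q_2\}$ and dividing by $\p[E]$ gives the last assertion.
\qed
\end{proof}

\section{Discussion and Conclusion}
\label{discussion}

Theorems \ref{main} and \ref{converse} determine the systems of counters and charts on which monotonicity and herding alone guarantee that market share indicates quality. With two products every system qualifies. With more, exactly those without chart feedback do. A publisher of rankings can therefore secure the inference while knowing nothing else about the customers, by compiling the rankings from a panel that they do not reach, even indirectly.

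Without such a precaution, the inference can fail in a very small market whose customers see nothing but ranks. The following is the case $R=1$ of the construction in Theorem \ref{reversal}.

\begin{example}
There are three products, three customers and five rounds, and $A=0$. In rounds 1 and 2 the first customer acts as the scout, and in rounds 3 and 4 she brings her consumption of every product up to two units. In round 3 the second customer consumes the products in first place, ties included, and in round 5 she consumes the others. In round 5 the third customer consumes every product that is not alone in last place.

Each product ends with four units, except that an isolated product ends with three. Let product 1 always satisfy and let products 2 and 3 never do so. By \eqref{pi}, product 1 finishes ahead of product 2 with probability $3/32$, and behind it with probability $4/32$.
\end{example}

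Our counterexamples use customers who act on a timetable and react to sharp thresholds. They show what monotonicity and herding fail to imply, and we do not offer them as descriptions of real markets. It remains open whether the inference can fail on a live chart when all customers use one strategy that does not depend on the round.

The positive results also leave room for more. Theorem \ref{large} concerns a fixed number of rounds, and says nothing about leads of order $\sqrt n$ or less. We do not know whether \eqref{BLineq} holds exactly in all sufficiently smooth markets. Corollary \ref{pools} admits elitists only in pools that ignore experience. An elitist with a memory who skips a popular product also misses an experience of it, and our coupling does not control her later decisions. A condition under which such customers are outweighed would need a different argument.

\begin{thebibliography}{99}

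\bibitem{AGS} P.~P. Analytis, A. Gelastopoulos and H. Stojic, Ranking-based rich-get-richer processes, arXiv:1910.01066.

\bibitem{BL} A. Ban and N. Linial, Market share indicates quality, arXiv:1407.3641 (2014).

\bibitem{BHW} S. Bikhchandani, D. Hirshleifer and I. Welch, A theory of fads, fashion, custom, and cultural change as informational cascades, {\em Journal of Political Economy} 100 (1992), 992--1026.

\bibitem{CNMF} G.~L. Ciampaglia, A. Nematzadeh, F. Menczer and A. Flammini, How algorithmic popularity bias hinders or promotes quality, {\em Scientific Reports} 8 (2018); arXiv:1707.00574.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, {\em Journal of the American Statistical Association} 58 (1963), 13--30.

\bibitem{SDW} M.~J. Salganik, P.~S. Dodds and D.~J. Watts, Experimental study of inequality and unpredictability in an artificial cultural market, {\em Science} 311 (2006), 854--856.

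\bibitem{SRR} J. Shin, A. Ramdas and A. Rinaldo, Are sample means in multi-armed bandits positively or negatively biased?, arXiv:1905.11397.

\bibitem{SC} D.~E. Smallwood and J. Conlisk, Product quality in markets where consumers are imperfectly informed, {\em Quarterly Journal of Economics} 93 (1979), 1--23.

\bibitem{DN} Social learning on deterministic networks, preprint, arXiv:2612.21919 (2026).

\bibitem{Sontag} E.~D. Sontag, Monotone and near-monotone network structure (part I), arXiv:q-bio/0612032.

\bibitem{Sznitman} A.-S. Sznitman, Topics in propagation of chaos, in {\em Lecture Notes in Mathematics} 1464, Springer, 1991, 165--251.

\bibitem{VH} P. Van Hentenryck, A. Abeliuk, F. Berbeglia, F. Maldonado and G. Berbeglia, Aligning popularity and quality in online cultural markets, {\em Proceedings of ICWSM} (2016).

\bibitem{Wellman} M.~P. Wellman, Fundamental concepts of qualitative probabilistic networks, {\em Artificial Intelligence} 44 (1990), 257--303.

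\end{thebibliography}

\end{document}
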